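# Neural Order Parameters: Two Moments, or One Number per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable theories of learning replace the weights of a wide network by a few order parameters. For neural quadratic forms, Ziyin, Xu, Poggio and Chuang showed that the first two moments of the neurons suffice at every width, and asked what survives beyond quadratic order. We prove that permutation symmetry admits no other exact low-dimensional description. Take any real-analytic loss that is symmetric in $d$ neurons with $p$ weights each, trained by gradient descent with momentum. Suppose that, on some open set of initializations, fewer than $d-p-2$ continuous order parameters determine the loss curves under all learning-rate schedules. Then the loss depends on the neurons only through $\mu=\sum_i w_i$ and $M=\sum_i w_iw_i^\top$, exactly and at every weight scale. The threshold cannot be raised above $d$. For standard architectures we prove bounds linear in the width without momentum, and for a nonlinear two-layer perceptron the number of order parameters equals the number of weights. The obstruction persists when the description may depend on the initialization, and when it need only become exact as the width diverges. The proofs rest on the fact that loss curves locally determine the entire Hessian spectrum.

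## 1 Introduction

Many exact theories of learning follow a matrix of inner products in place of the weights. Committee machines are described by overlaps [2], and linear networks by products of weight matrices [3]. These models have little else in common, so the recurrence of second moments calls for an explanation. It could reflect only which models have been tried. A cubic network might close on third moments, and an attention layer on variables that nobody has yet guessed.

Ziyin, Xu, Poggio and Chuang [1] proposed that symmetry is the explanation. A module is unchanged when its $d$ neurons $w_1,\dots,w_d\in\mathbb R^p$ are relabeled, and a Landau expansion at small weights then yields a neural quadratic form (NQF). Their Master Theorem says that an NQF trains as a closed system in the moments

$$\mu=\sum_{i=1}^d w_i,\qquad M=\sum_{i=1}^d w_iw_i^\top .$$

In that argument the moments are selected by truncating a Taylor series. The authors name cubic and quartic forms as the next step, and leave open whether their picture extends past the truncation.

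This paper shows that the truncation is not needed to identify the variables. Let $K$ be the smallest number of order parameters, of any kind, that predict the loss curves of a module. For every analytic permutation-symmetric loss trained with momentum, we prove (Theorem 1) that

$$\text{either}\quad \mathcal L=F(\mu,M,\theta)\ \text{ and }\ K\le \frac{p(p+3)}2,\qquad\text{or}\quad K\ge d-p-2. \tag{1}$$

Here $\theta$ denotes the rest of the network. The loss can be a single fixed function, and nothing is assumed about depth or about how the neurons are combined.

Equation (1) has two readings. First, a permutation-symmetric system with few collective variables must have a continuous symmetry: it is invariant under every rotation of the neurons among themselves that fixes their mean. Second, there is no intermediate case. At fixed $p$, no architecture needs $\log d$ or $\sqrt d$ order parameters. The statement resembles the Pitman–Koopman–Darmois theorem [7], by which sufficient statistics of bounded dimension exist only for exponential families.

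The closest earlier results ask whether gradient flow closes on a *prescribed* variable, such as a product of weight matrices [5, 6]. A negative answer there leaves open that some other variables close. Equation (1) treats all choices of variables and all symmetric analytic architectures at once.

Section 2 states the main theorem, and Section 3 counts order parameters for standard architectures. Section 4 describes what the learning dynamics determine. Section 5 treats compression, fixed initializations and the wide limit. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Neural Order Parameters

**Notation.** The parameters are $\Theta=(W,\theta)\in\mathbb R^N$. The matrix $W=(w_1,\dots,w_d)\in\mathbb R^{p\times d}$ holds the neurons of one module, and $\theta$, possibly empty, holds all other trainable parameters. We are given minibatch losses $\mathcal L_b$, or a single loss for full-batch training. Weight decay may be included in them.

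**Assumption 1.** Each $\mathcal L_b$ is real-analytic on $\mathbb R^N$ and invariant under permutations of $w_1,\dots,w_d$.

This allows tanh, GELU, SiLU, softmax, biases, and normalization with a positive stabilizing constant. Training is

$$\Theta_{t+1}=\Theta_t-\eta_t\nabla\mathcal L_{b_t}(\Theta_t)+\beta(\Theta_t-\Theta_{t-1}),\qquad \Theta_{-1}=\Theta_0 . \tag{2}$$

The momentum $\beta\in[0,1)$ is fixed. A *schedule* is a sequence of batches $b_t$ and learning rates $\eta_t\in(0,\eta_{\max})$, where $\eta_{\max}>0$ may be arbitrarily small. An *observable* is a function $\Theta_0\mapsto\mathcal L_b(\Theta_t)$, for some schedule, some $t\ge0$ and some $b$.

**Definition 1 (Order parameters).** A continuous map $\Psi$ from a nonempty open subset of $\mathbb R^N$ to $\mathbb R^n$ is a set of $n$ order parameters if any two points of that subset with the same $\theta$ and the same $\Psi$ agree on every observable. We write $K$ for the least such $n$, over all open subsets.

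The definition asks for little. The order parameters need only work locally, need only predict losses, and are given $\theta$ for free. Any closed update rule that takes the learning rate and the batch as inputs, like that of the Master Theorem, supplies such a $\Psi$.

**Theorem 1 (Converse Master Theorem).** *Suppose Assumption 1 holds and $\beta>0$. If $K\le d-p-3$, there are functions $F_b$ such that*

$$\mathcal L_b(W,\theta)=F_b(\mu,M,\theta)\qquad\text{for all }b,\ W,\ \theta . \tag{3}$$

*Conversely, for any $\beta$, if (3) holds then every observable is a function of $(\mu,M,\theta)$, and $K\le p(p+3)/2$.*

The entries of $\mu$ and $M$ are themselves NQFs. A module with few order parameters therefore affects the loss only through a finite collection of NQFs.

**Remark.** Three examples delimit the theorem.

1. *The threshold is nearly optimal.* The loss $\sum_i|w_i|^4$ has the $d$ order parameters $|w_i|$, and it is not of the form (3) when $d\ge4$.
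2. *Rectified units must be excluded.* For $p=1$ and $\mathcal L=\sum_i\max(w_i,0)^2$, the initially positive weights are multiplied by a common factor and the others never move. The initial loss is then the only order parameter needed, although (3) fails for $d\ge3$.
3. *In general, closure need not come from a symmetry.* The quartic polynomials of Ferus, Karcher and Münzner [8] satisfy $|\nabla\mathcal L|^2=16|\Theta|^6$, so they have $K\le2$ by Theorem 2 below. For infinitely many of them, the level sets on the sphere are not orbits of any group of isometries.

## 3 Order Parameters for Different Architectures

For concrete architectures we can dispense with momentum and with the dependence of the threshold on $p$. Table 1 summarizes the results.

| Module | Neuron | Order parameters |
|---|---|---|
| Linear bottleneck, low-rank adapter | one rank-one term | $K\le p(p+3)/2$ |
| Logits of one attention head | one query–key row pair | $K\le p(p+3)/2$ |
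| Nonlinear two-layer MLP | hidden unit | $K=pd$ |
| Multi-head attention, CNN, mixture of experts | head, channel, expert | $K\ge d$ |
| Nonlinear hidden layer of a deep network | hidden unit | $K\ge\lfloor (d-3)/2\rfloor$, and $K\ge d-4$ with momentum |

*Table 1. The first two rows satisfy (3) by inspection. The others hold under the conditions stated below.*

**Additive modules.** Consider $f_x(W)=\sum_i\sigma_x(w_i)$ with each $\sigma_x$ analytic, trained on the single-example losses $\mathcal L_x=\frac12(f_x-y_x)^2$ of a fixed dataset.

**Proposition 1.** *For every $\beta\in[0,1)$, either $\sigma_x$ is a polynomial of degree at most two for every training input, so that the module is exactly an NQF, or $K\ge d$.*

The convolutional, mixture-of-experts and multi-head models of [1] are additive. A head

$$v^\top W^VX\,\mathrm{softmax}\big(X^\top (W^K)^\top W^Qx/\sqrt{d_k}\big)$$

has a nonzero quartic term whenever $x\ne0$ and the columns of $X$ are not all equal. One such training example forces one order parameter per head.

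**Two-layer MLP.** Let $\sigma_x(u,v)=v\,\phi(u^\top x)$ with $u\in\mathbb R^{p-1}$.

**Proposition 2.** *If $\phi$ is analytic and not affine, and the training inputs span $\mathbb R^{p-1}$, then $K=pd$ for every $\beta\in[0,1)$.*

Only $p-1$ examples are required, however large $d$ is. The predictions at one instant are then just $p-1$ numbers, but their evolution locally determines all $pd$ weights.

**Deep networks.** For a general symmetric function $g$ and a point with $w_1=w_2=w_3$, define the *cubic coefficient* as the symmetric tensor $C_g$ with

$$C_g(\Theta)[a,a,a]=-\frac16\,\frac{\partial^3}{\partial t^3}\Big|_{t=0}\,g(w_1+ta,\ w_2+ta,\ w_3-2ta,\ w_4,\dots,w_d,\theta).$$

It is the coefficient of the third central moment in a Landau expansion about coinciding neurons.

**Proposition 3.** *Let $r\ge5$. Suppose the cubic coefficient of some $\mathcal L_b$ is nonzero at some point with $w_1=\dots=w_r$. Then $K\ge\lfloor(r-3)/2\rfloor$ if $\beta=0$, and $K\ge d-4$ if $\beta>0$.*

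For a hidden layer and one example, the loss is $\ell\big(\sum_iv_i\phi(u_i^\top h),\theta\big)$, where $h=h(\theta)$ is the input to the layer. The $(v,u,u)$ component of the cubic coefficient is $\phi''(u^\top h)\,\delta\otimes h\otimes h$, where $\delta$ is the backpropagated error. Suppose that $\phi$ is not affine, $h\not\equiv0$, and $\ell$ depends on its first argument. Then this component is nonzero at a generic point where all $d$ neurons coincide, which gives the last row of Table 1.

## 4 What the Learning Dynamics Determine

The number $K$ can be computed from the losses. Write $\Gamma(g,h)=\nabla g\cdot\nabla h$. Let $\mathcal K$ be the smallest set of functions that contains the losses and is closed under $\Gamma$. We call its elements *iterated kernels*, since $\Gamma$ applied to two network outputs is the tangent kernel. The *rank* of a family $\mathcal F$ of functions is

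$$\operatorname{rk}\mathcal F=\max_\Theta\ \dim\operatorname{span}\{\nabla_Wh(\Theta):h\in\mathcal F\}.$$

**Theorem 2.** *If $\beta>0$, then $K=\operatorname{rk}\mathcal K$. If $\beta=0$, then $K\le\operatorname{rk}\mathcal K$.*

As an example, take the NQF $f_x=\mathrm{Tr}[MA(x)]$ with single-example squared losses, $d\ge p$ and $\beta>0$. We have

$$\Gamma\big(\mathrm{Tr}[MA],\mathrm{Tr}[MB]\big)=2\,\mathrm{Tr}[M(AB+BA)].$$

Hence $K$ is the dimension of the Jordan algebra generated by the structure matrices $A(x)$; compare [10]. When these matrices commute, the minimal order parameters are the Lotka–Volterra abundances of [1], with indistinguishable species merged and inert ones dropped.

**Theorem 3.** *Let $\beta\in[0,1)$. Near every point of an open dense subset of $\mathbb R^N$, the $N$ eigenvalues of each Hessian $\nabla^2\mathcal L_b$ are functions of finitely many observables.*

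This includes the curvature in directions along which training never moves.

**From Theorem 3 to Theorem 1.** When several neurons coincide, permutation symmetry forces degenerate Hessian eigenvalues. Separating the neurons normally lifts these degeneracies, and each lifted eigenvalue is something the order parameters must record. We show that with fewer than about $d$ order parameters no degeneracy can be lifted at all. We then show that any term of the Landau expansion that is not a function of the first two moments would lift one.

## 5 Compression and the Wide Limit

Three relaxations of Definition 1 might appear to avoid the lower bounds. None of them does.

**Compression.** An NQF can be replaced by a narrow NQF with the same training trajectory [1, Theorem 3]. In general one could allow the substitute to have a different architecture, and to be chosen discontinuously.

**Corollary 1.** *Consider a substitute model whose losses, under each schedule, are $C^1$ functions of $\theta$ and of $n$ further numbers. Suppose that for every initialization in some open set, a choice of these numbers reproduces all observables. Then $n\ge K$.*

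In particular, not one neuron can be removed from the perceptron of Proposition 2.

**A fixed initialization.** For gradient flow, conservation laws give reductions that depend on the starting point [5, 16, 17]. With momentum, knowing the starting point does not remove the bound.

**Theorem 4.** *Let $\beta>0$. For every $\Theta_0$ in an open dense set, there are batches $b_0,\dots,b_{T-1}$ with the following property. If a continuous $\mathbb R^n$-valued function of $(\eta_0,\dots,\eta_{T-1})$ determines the losses from step $T$ onward under every continuation of the schedule, then $n\ge K$.*

**The wide limit.** In statistical physics, closure is usually required only as the system size diverges. Consider the mean-field family [15]

$$\mathcal L_b=\ell_b\Big(\frac1d\sum_{i=1}^d\sigma(w_i,\theta),\ \theta\Big).$$

Here $\ell_b$ and the vector-valued $\sigma$ are analytic and independent of $d$. As usual, the $W$-gradient in (2) is multiplied by $d$.

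**Theorem 5.** *For every $\beta\in[0,1)$, exactly one of the following holds.*

1. *The losses have the form (3) at every width.*
2. *There is $c>0$ with $K\ge cd$ for all large $d$. Moreover, for every $n$ there are $\delta>0$ and finitely many schedules of finite length, all independent of $d$, with the following property. For all large $d$ and every continuous $\Psi:\mathbb R^N\to\mathbb R^n$, two initializations with the same $\theta$ and the same $\Psi$ have losses that differ by at least $\delta$ under one of these schedules.*

Within this family, a fixed number of order parameters is either exact at every width or has an error that does not vanish with the width.

## 6 Related Works

**Closure of learning dynamics.** The sufficiency half of Theorem 1 is essentially the Master Theorem of [1]. Li et al. [16] characterize reparametrized gradient flows that are mirror flows. Marcotte, Peyré and Gribonval [5] study when a given lifting of the weights obeys an intrinsic flow, using conservation laws [17]; these laws are classified further in [18]. Tao [6] decides when the prediction matrix of a factorized model is a complete state, and leaves larger states, loss-specific reductions and approximate closure open. The neural tangent hierarchy [9] generates a subfamily of the iterated kernels of the outputs and truncates it approximately. We know of no earlier result that determines which permutation-symmetric losses admit some low-dimensional closure.

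**Compression.** Wang et al. [4] compress a wide layer to polylogarithmic width with vanishing error, under an analyticity assumption on the training map. Corollary 1 and Theorem 5 are complementary. They show that, outside the class (3), such an error cannot be zero and the compressed size cannot stay bounded.

**Geometry and control.** Counting states by the rank of observables goes back to Hermann and Krener [19]. The bracket identity in Lemma 3 is the symmetric product of mechanical control theory [20]. Lemma 2 is the standard fact that horizontal geodesics of a Riemannian submersion project to geodesics.

Lemma 4 adapts the focal-point argument by which leaves of Riemannian foliations of Euclidean space have constant principal curvatures [11, Theorem 4.1.1], [12, Proposition 4.1]. Our version does not assume that the leaves are equidistant, which is why it covers plain gradient descent. Algebras closed under the Laplacian are studied by Mendes and Radeschi [21].

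**Permutation symmetry.** Coinciding neurons and their splitting matrices appear in [13, 14], and the corresponding invariant subspaces organize saddle-to-saddle dynamics [23]. The resulting Hessian degeneracies are analyzed in [22]. Baldi, Marinucci and Trapani [24] obtain full rotation invariance from exchangeability together with a given continuous symmetry. In Theorem 1, the existence of a continuous symmetry is the conclusion.

## 7 Discussion

The claim of [1] that symmetry selects the collective variables of learning holds without a small parameter. If a wide symmetric module trained with momentum has few order parameters, then its first two moments are sufficient. A theory of cubic or quartic forms therefore cannot be made exact by appending finitely many higher moments, or any other variables, to $(\mu,M)$. It must be approximate, or it must follow a number of variables that grows with the width.

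The exchangeable objects need not be hidden units. If an analytic population loss is symmetric in the input coordinates, one can take $w_i$ to be the weights leaving coordinate $i$. Then $M$ is the overlap matrix of the hidden units. Theorem 1 says that exact closure in high input dimension requires the loss to depend on these weights only through their means and overlaps.

**Limitations.**

1. **Momentum.** For $\beta=0$ we prove the dichotomy for additive modules and mean-field families, and a linear bound whenever a cubic coefficient is nonzero at a point where all neurons coincide. The case of an arbitrary symmetric loss without momentum remains open.
2. **The threshold.** Theorem 1 is empty when $d\le p+2$, although Propositions 1–3 still apply. We do not know whether $p$ can be replaced by a constant.
3. **Approximation.** Theorem 5 concerns the worst initialization and gives no rate for $\delta$ in terms of $n$. It is compatible with accurate approximate theories, such as the NQF at small weights.
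4. **Scope.** Nonanalytic losses, adaptive optimizers, and descriptions valid for only one schedule are not covered.

**Outlook.** The natural next question is quantitative: how does the best error attainable with $n$ order parameters depend on $n$, the weight scale and the training time? The lifted Hessian eigenvalues in Lemma 5 give explicit quantities with which such a bound could start.

## References

[1] L. Ziyin, Y. Xu, T. Poggio, I. Chuang. Neural quadratic forms: a unified minimal model for sudden learning and scaling laws. arXiv:2608.13335, 2026.

[2] D. Saad, S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.

[3] A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[4] H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. ICLR, 2026.

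[5] S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.

[6] S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474.

[7] B. O. Koopman. On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 1936.

[8] D. Ferus, H. Karcher, H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.

[9] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[10] R. Mendes, M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. arXiv:1611.02067.

[11] D. Gromoll, G. Walschap. *Metric Foliations and Curvature*. Birkhäuser, 2009.

[12] M. M. Alexandrino, M. Radeschi. Isometries between leaf spaces. arXiv:1111.6178.

[13] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

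[14] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.

[15] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.

[16] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.

[17] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.

[18] Beyond homogeneity: a classification of conservation laws in neural networks. arXiv:2612.50600.

[19] R. Hermann, A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control* 22, 1977.

[20] A. D. Lewis, R. M. Murray. Configuration controllability of simple mechanical control systems. *SIAM J. Control Optim.* 35, 1997.

[21] R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. arXiv:1908.05796.

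[22] Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.

[23] Y. Zhang, A. Saxe, P. E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. ICLR, 2026.

[24] P. Baldi, D. Marinucci, S. Trapani. Exchangeability and irreducible rotational invariance. arXiv:2310.19611.

## A Theory

### A.1 Preliminaries

Unless stated otherwise, functions are real-analytic on $\mathbb R^N$ and symmetric in the neurons. We repeatedly use that a nonzero analytic function on a Euclidean space is nonzero on an open dense set. The family of observables is denoted by $\mathcal O$.

**Hulls.** Given a family $\mathcal F$, choose $\Phi=(\Phi_1,\dots,\Phi_n)$ from $\mathcal F$ with $n$ maximal subject to $\mathrm d\Phi_1\wedge\dots\wedge\mathrm d\Phi_n\not\equiv0$. Points where this form is nonzero are *regular*. Near a regular point, $\Phi$ is part of an analytic coordinate system on a box. The *hull* of $\mathcal F$ is

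$$[\mathcal F]=\{h:\ \mathrm dh\wedge\mathrm d\Phi_1\wedge\dots\wedge\mathrm d\Phi_n\equiv0\}.$$

The identity theorem and the density of regular points give three properties.

- **(H1)** If $h$ is a function of $\Phi$ on one box, then $h\in[\mathcal F]$. Every $h\in[\mathcal F]$ is an analytic function of $\Phi$ on every box.
- **(H2)** $[\mathcal F]$ is an algebra containing $\mathcal F$, and $\operatorname{rk}[\mathcal F]=\operatorname{rk}\mathcal F$. If $\mathcal F'\subset[\mathcal F]$, then $[\mathcal F']\subset[\mathcal F]$.
- **(H3)** Let $h_s(\Theta)$ be jointly analytic in $s\in\mathbb R^m$ and $\Theta$. Suppose $h_s\in[\mathcal F]$ for all $s$ in a product of subsets of $\mathbb R$, each with an accumulation point. Then $h_s$ and its $s$-derivatives lie in $[\mathcal F]$ for all $s$.

An element $g$ of a hull $\mathcal A$ is *stable* if $h\circ T_s\in\mathcal A$ for all $h\in\mathcal A$ and $s\in\mathbb R$, where

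$$T_s(\Theta)=\Theta+s\nabla g(\Theta).$$

**Lemma 1.** $K=\operatorname{rk}\mathcal O$.

*Proof.* Let $k=\operatorname{rk}\mathcal O$, and let $h=(h_1,\dots,h_k)$ be observables whose $W$-gradients are independent somewhere, hence on an open dense set. Near a point of this set, $(h,\theta)$ is part of a coordinate system. The differential of every observable lies in the span of $\mathrm dh$ and $\mathrm d\theta$, so every observable is a function of $(h,\theta)$ on a coordinate box. Thus $K\le k$.

Conversely, every open set contains a $k$-dimensional disc on which $\theta$ is constant and $h$ is injective. Order parameters must be injective on this disc, so $K\ge k$ by invariance of domain. ∎

**Lemma 2.** *The hull $[\mathcal K]$ is closed under $\Gamma$, all its elements are stable, and it contains $\mathcal O$ for every $\beta$.*

*Proof.* On a box, $\Gamma(\Phi_a,\Phi_b)=G_{ab}(\Phi)$. The chain rule and (H1) give closure under $\Gamma$.

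Say that $(\Theta,P)$ *has coordinates* $(q,\xi)$ if $q=\Phi(\Theta)$ and $P=\sum_a\xi_a\nabla\Phi_a(\Theta)$. Starting from such a pair with $\xi$ small, solve on $[0,1]$

$$\dot q=G(q)\xi,\qquad \dot\xi_c=-\tfrac12\,\xi^\top\partial_cG(q)\,\xi,\qquad \dot\Theta=\sum_a\xi_a\nabla\Phi_a(\Theta).$$

The curves $\Phi(\Theta)$ and $q$ solve the same initial value problem, so they coincide. Differentiating the definition of $G$ gives

$$\nabla^2\Phi_a\nabla\Phi_b+\nabla^2\Phi_b\nabla\Phi_a=\sum_c\partial_cG_{ab}\nabla\Phi_c .$$

It follows that

$$\ddot\Theta=\sum_c\big(\dot\xi_c+\tfrac12\,\xi^\top\partial_cG\,\xi\big)\nabla\Phi_c=0.$$

Hence $(\Theta+P,P)$ has coordinates $(q(1),\xi(1))$, which depend only on $(q,\xi)$. Taking $P=s\nabla g$ with $g\in[\mathcal K]$ and $s$ small, and applying (H1) and (H3), proves stability.

Adding $-\eta\nabla\mathcal L_b$ to $P$, or multiplying $P$ by $\beta$, also changes $(q,\xi)$ by a rule that depends only on $(q,\xi)$. A step of (2) is composed of these three operations. So for fixed batches and small learning rates, an observable is locally a function of $\Phi(\Theta_0)$. Now apply (H1) and (H3). ∎

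**Lemma 3.** *Let $\beta>0$. Then $\mathcal K\subset[\mathcal O]$. Moreover, two states of the optimizer with the same future losses under all schedules agree on every iterated kernel.*

*Proof.* Use the state $(\Theta_t,P_t)$ with $P_t=\beta(\Theta_t-\Theta_{t-1})$. Define

$$\mathrm{Kick}_{b,c}(\Theta,P)=\big(\Theta,\ P+c\nabla\mathcal L_b(\Theta)\big),\qquad \mathrm{Drift}_\kappa(\Theta,P)=\Big(\Theta+\frac{1-\kappa}{1-\beta}P,\ \kappa P\Big).$$

One step of (2) is $\mathrm{Drift}_\beta\circ\mathrm{Kick}_{b,-\eta}$, and $\mathrm{Drift}_\kappa\circ\mathrm{Drift}_{\kappa'}=\mathrm{Drift}_{\kappa\kappa'}$. Call any finite composition of kicks and drifts a *word*.

By (H3), the loss after a run from $(\Theta,0)$ lies in $[\mathcal O]$ for all real learning rates. Inserting steps with learning rate zero produces the alternating words with arbitrary $c_j$ and with $\kappa_j\in\{\beta,\beta^2,\dots\}$. This set accumulates at $0$, so (H3) extends the statement to all real $\kappa_j$, and hence to all words.

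Kicks, and drifts with $\kappa>0$, are the flows of the vector fields $X_{\mathcal L_b}$ and $\mathcal D$, where

$$X_g=\nabla g\cdot\partial_P,\qquad \mathcal D=P\cdot\partial_\Theta-(1-\beta)P\cdot\partial_P .$$

Let $\mathcal U$ be the algebra of differential operators generated by $\mathcal D$ and the $X_{\mathcal L_b}$. Differentiating words in their flow times shows that $(E\mathcal L_b)(\cdot,0)\in[\mathcal O]$ for every $E\in\mathcal U$. For functions $g,h$ of $\Theta$, direct computation gives

$$[X_h,\mathcal D]=\nabla h\cdot\partial_\Theta-(\nabla^2h\,P)\cdot\partial_P-(1-\beta)X_h, \tag{4}$$

$$[X_g,[\mathcal D,X_h]]=X_{\Gamma(g,h)},\qquad X_g\mathcal Dh=\Gamma(g,h). \tag{5}$$

By induction using (5), each $h\in\mathcal K$ satisfies $X_h\in\mathcal U$ and is a sum of functions $E\mathcal L_b$ with $E\in\mathcal U$. This proves the first claim.

If two states have the same future losses, the same analytic continuation shows that they have the same loss after every word. They therefore agree on every $E\mathcal L_b$, and so on $\mathcal K$. ∎

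**Lemma 4.**

*(a) If $g$ is a stable element of a hull $\mathcal A$, then $\mathrm{Tr}(\nabla^2g)^j\in\mathcal A$ for all $j$.*

*(b) For every $\beta$, each $\mathcal L_b$ is stable in $[\mathcal O]$.*

*(c) Given finitely many stable elements of $[\mathcal O]$, any smooth disc of dimension greater than $K$ on which $\theta$ is constant contains a nonconstant curve along which all their Hessian spectra are constant.*

*Proof.* (a) By (H3), $|\nabla g|^2=\partial_s(g\circ T_s)|_{s=0}$ lies in $\mathcal A$. So does $\psi_s=g+\frac s2|\nabla g|^2$, and

$$\nabla\psi_s=(I+s\nabla^2g)\nabla g .$$

Fix a box and a level set $\Lambda$ of $\Phi$ in it; $\Lambda$ is connected. Both $\Phi\circ T_s$ and $\psi_s$ are functions of $\Phi$ on the box. Hence on $\Lambda$,

$$D(\Phi\circ T_s)=J(s)\,D\Phi,\qquad \nabla\psi_s=\sum_ae_a(s)\nabla\Phi_a,$$

where $J$ and $e$ are analytic in $s\in\mathbb R$ and do not depend on the point of $\Lambda$. Since $J(0)=I$, the set $S=\{s:\det J(s)=0\}$ is discrete.

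For $s\notin S$, put $c(s)=J(s)^{-\top}e(s)$. Then $\nabla\psi_s=\sum_ac_a(s)\nabla(\Phi_a\circ T_s)$ on $\Lambda$, which reads

$$\big(I+s\nabla^2g(\Theta)\big)\Big(\nabla g(\Theta)-\sum_ac_a(s)\nabla\Phi_a(T_s\Theta)\Big)=0.$$

For fixed $\Theta$, the first factor is invertible for all but finitely many $s$. By continuity, the second factor vanishes for every $s\notin S$. Therefore

$$\Theta=T_s\Theta-s\sum_ac_a(s)\nabla\Phi_a(T_s\Theta)\qquad(\Theta\in\Lambda,\ s\notin S). \tag{6}$$

Suppose that $s\notin S$, $\Theta\in\Lambda$ and $DT_s(\Theta)\nu=0$. Then $J(s)D\Phi\,\nu=0$, so $\nu$ is tangent to $\Lambda$. Differentiating (6) along $\nu$ gives $\nu=0$. Thus $I+s\nabla^2g$ is invertible on $\Lambda$ for all $s\notin S$.

On $\Lambda$, the ordered eigenvalues of $\nabla^2g$ are therefore continuous functions with values in the countable set $\{0\}\cup\{-1/s:s\in S\}$. They are constant, and (H1) applies.

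(b) For $\beta>0$, Lemmas 2 and 3 give $[\mathcal O]=[\mathcal K]$, all of whose elements are stable. For $\beta=0$ and $g=\mathcal L_b$, the function $\Phi_a\circ T_{-\eta}$ is an observable for $0<\eta<\eta_{\max}$. If $h\in[\mathcal O]$ and $\eta$ is small, then $h\circ T_{-\eta}$ is locally a function of these observables, hence of $\Phi$. Apply (H1) and (H3).

(c) By (a), (H2) and Lemma 1, the traces with $j\le N$ define a map of rank at most $K$ on the disc. Near a point of maximal rank, its level sets are submanifolds of positive dimension. ∎

**Coinciding neurons.** Let

$$\Sigma_r=\{\Theta:w_1=\dots=w_r\},\qquad V_r=\Big\{y\in\mathbb R^r:\sum_iy_i=0\Big\},$$

so that $\mathbb R^N=\Sigma_r\oplus(\mathbb R^p\otimes V_r)$ orthogonally. At a point of $\Sigma_r$, the gradient of a symmetric function is fixed by $S_r$, so it lies in $\Sigma_r$. The Hessian commutes with $S_r$. It therefore preserves both summands, and acts on the second as $H\otimes I$ for a symmetric $p\times p$ matrix $H$, the *splitting matrix*. In the same way, any pair of coinciding neurons has a splitting matrix, whose eigenvalues are eigenvalues of the Hessian.

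**Lemma 5.** *Let $\bar\Theta\in\Sigma_r$ with $r\ge2n+3$ and $n\ge1$, and suppose $C_g(\bar\Theta)\ne0$. Among the $r$ coinciding neurons, displace $n$ disjoint pairs by $z_1,\dots,z_n$, displace one neuron by $-2\sum_az_a$, and leave the rest in place. Let $H_a$ be the splitting matrix of $g$ for pair $a$, and $H_0$ that of an undisplaced pair. Then there are $j\in\{1,2\}$ and a nonzero polynomial $\psi$ of degree at most two, with $\psi(0)=0$, such that*

$$\mathrm{Tr}H_a^j-\mathrm{Tr}H_0^j=\psi(z_a)+O(|z|^3)\qquad(a=1,\dots,n). \tag{7}$$

*Proof.* Consider general displacements $y_1,\dots,y_r\in\mathbb R^p$ with sum zero. Symmetric polynomials are polynomials in the power sums $\sum_iy_i^{\otimes k}$, and the first power sum vanishes. Hence

$$g=g(\bar\Theta)+\sum_i\Big(\tfrac12H[y_i^{\otimes2}]+\tfrac16C[y_i^{\otimes3}]+\tfrac1{24}Q[y_i^{\otimes4}]\Big)+B\Big(\sum_iy_iy_i^\top\Big)+O(|y|^5),$$

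where $H,C,Q$ are symmetric tensors, $C=C_g(\bar\Theta)$, and $B$ is a quadratic form.

Splitting a pair symmetrically changes $\sum_iy_iy_i^\top$ by an amount that does not depend on the position of the pair. So $B$ contributes the same $O(|z|^2)$ matrix to every splitting matrix, and

$$H_0=H+O(|z|^2),\qquad H_a-H_0=C[z_a]+\tfrac12Q[z_a,z_a]+O(|z|^3).$$

Here $C[z]$ and $Q[z,z]$ are the matrices obtained by contraction. Thus (7) holds for $j=1$ and $j=2$ with, respectively,

$$\psi_1(z)=\mathrm{Tr}\,C[z]+\tfrac12\mathrm{Tr}\,Q[z,z],$$

$$\psi_2(z)=2\langle H,C[z]\rangle+\|C[z]\|^2+\langle H,Q[z,z]\rangle .$$

Suppose both vanish identically. From $\psi_1=0$ and the symmetry of $Q$, we get $\sum_lQ[e_l,e_l]=0$ for an orthonormal basis $(e_l)$. Summing the quadratic part of $\psi_2$ over $z=e_l$ then gives $\|C\|^2=0$, a contradiction. ∎

### A.2 Proof of Theorem 1

We begin with the converse. Two matrices $W,W'$ have the same $(\mu,M)$ exactly when $W'=W\Omega$ for an orthogonal $\Omega$ fixing $(1,\dots,1)$, that is, for $\Omega\in\mathrm O(V_d)$. So (3) is equivalent to invariance under $\mathrm O(V_d)$. If it holds, the update (2) commutes with this group and all observables are invariant. The $p(p+3)/2$ independent entries of $(\mu,M)$ are then order parameters.

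Now let $\beta>0$ and $\mathcal A=[\mathcal K]$. By Lemmas 1–3, $\operatorname{rk}\mathcal A=K$. By Lemmas 2 and 4, $\mathrm{Tr}(\nabla^2g)^j\in\mathcal A$ for every $g\in\mathcal A$. In particular, $\mathcal A$ is closed under the Laplacian $\Delta$.

**Step 1. If $r\ge2$ and $K\le d-r$, an element of $\mathcal A$ that vanishes on $\Sigma_r$ is zero.**

Let $\rho(m)$ be the maximum over $\Sigma_m$ of $\dim\operatorname{span}\{\nabla_Wh:h\in\mathcal A\}$. The $d-r+2$ integers $\rho(r-1)\ge\dots\ge\rho(d)$ lie in $\{0,\dots,K\}$. Hence $\rho(m-1)=\rho(m)$ for some $m\ge r$. Let $\mathcal I$ be the ideal of elements of $\mathcal A$ that vanish on $\Sigma_m$. Since $\Sigma_m\subset\Sigma_r$, it suffices to prove $\mathcal I=0$.

Choose $\bar\Theta\in\Sigma_m$ and $\Xi_1,\dots,\Xi_{\rho(m)}\in\mathcal A$ with independent $W$-gradients at $\bar\Theta$. These gradients are tangent to $\Sigma_m$. So $(\Xi,\theta)$ is a submersion at $\bar\Theta$ when restricted to $\Sigma_m$, and also when restricted to $\Sigma_{m-1}$. Because $\rho(m-1)=\rho(m)$, each $h\in\mathcal A$ is a function of $(\Xi,\theta)$ on $\Sigma_{m-1}$ near $\bar\Theta$. If $h\in\mathcal I$, this function vanishes on an open set. Thus $h$ vanishes on $\Sigma_{m-1}$ near $\bar\Theta$, and by analyticity on all of $\Sigma_{m-1}$.

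Consider the Hessian of $h\in\mathcal I$ at any point of $\Sigma_m$. Its block on $\Sigma_m$ is zero. Its other block is $H\otimes I$. The directions $a\otimes(1,\dots,1,1-m)$ lie both in $\mathbb R^p\otimes V_m$ and in $\Sigma_{m-1}$, so $a^\top Ha=0$ for all $a$. Hence the Hessian vanishes on $\Sigma_m$, and $\Delta\mathcal I\subset\mathcal I$.

Suppose $0\ne h\in\mathcal I$. Let $h_*$ be its lowest nonzero Taylor term at $\bar\Theta$, of degree $j$. For a standard Gaussian vector $\gamma$,

$$\Delta^j(h^2)(\bar\Theta)=\Delta^j(h_*^2)=2^jj!\;\mathbb E\,h_*(\gamma)^2>0 .$$

This contradicts $\Delta^j(h^2)\in\mathcal I$.

**Step 2. Degeneracies are not lifted.**

Let $r\ge2$, $K\le d-r$ and $g\in\mathcal A$. The number of distinct eigenvalues of a real symmetric matrix $A$ is the rank of the Hankel matrix $(\mathrm{Tr}A^{i+j})_{0\le i,j<N}$. For $A=\nabla^2g$, the minors of this matrix belong to $\mathcal A$. By Step 1, a minor that is not identically zero does not vanish identically on $\Sigma_r$.

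So the number of distinct eigenvalues attains its maximum over $\mathbb R^N$ on an open dense subset of $\Sigma_r$. Call these points *generic* for $g$. In a full neighborhood in $\mathbb R^N$ of a generic point, each eigenvalue continues as a single eigenvalue of the same multiplicity.

**Step 3. If $K\le d-5$, then $C_g=0$ on $\Sigma_5$ for every $g\in\mathcal A$.**

At a generic point of $\Sigma_5$, make the displacement of Lemma 5 with $n=1$. Both $H_1$ and $H_0$ are close to $H$, and their eigenvalues are eigenvalues of the full Hessian. By Step 2, only one such eigenvalue lies near each eigenvalue of $H$. So $H_1$ and $H_0$ have the same spectrum, and the left side of (7) vanishes. Lemma 5 forces $C_g=0$ at this point. Generic points are dense in $\Sigma_5$, so $C_g=0$ throughout $\Sigma_5$.

**Step 4. The first term that breaks rotation symmetry is multilinear.**

From now on $r=p+3$ and $K\le d-r$. Write $\Theta=(Y,Z)$, with $Y\in\Sigma_r$ and $Z$ a $p\times r$ matrix with rows in $V=V_r$. Expand each $h\in\mathcal A$ as $\sum_jh_j(Y;Z)$, with $h_j$ homogeneous of degree $j$ in $Z$. We claim that every $h_j$ is invariant under $Z\mapsto Z\Omega$ for all $\Omega\in\mathrm O(V)$.

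Suppose not. Let $k$ be the least degree at which invariance fails for some element of $\mathcal A$, and let $g$ be such an element. Since $h_1=0$ and $h_2=\frac12\mathrm{Tr}[Z^\top HZ]$ for every $h$, we have $k\ge3$. Failure of invariance is an open condition on $Y$, so we may fix a generic $Y$ at which

$$R(Z)=g_k(Y;Z)-\int_{\mathrm O(V)}g_k(Y;Z\Omega)\,\mathrm d\Omega$$

is a nonzero polynomial. It is $S_r$-invariant and has zero average over $\mathrm O(V)$.

Fix $Z$ and $\Omega$. Put $g^\Omega(Y,Z)=g(Y,Z\Omega)$, and define $R^\Omega$ likewise. Let $A_t$ and $A_t'$ be the Hessians of $g$ and $g^\Omega$ at $(Y,tZ)$. The difference $g^\Omega-g$ vanishes to order $k$ along $\Sigma_r$, so

$$A_t'-A_t=t^{k-2}\,\nabla^2(R^\Omega-R)(Z)+O(t^{k-1}), \tag{8}$$

where the Hessian on the right is extended by zero on $\Sigma_r$. The matrix $A_t'$ is orthogonally conjugate to $\nabla^2g(Y,tZ\Omega)$. The coefficients of the characteristic polynomial of $\nabla^2g$ lie in $\mathcal A$. By the minimality of $k$, the characteristic polynomials of $A_t$ and $A_t'$ therefore differ by $O(t^k)$.

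Let $\lambda$ be an eigenvalue of $A_0=A_0'$, with multiplicity $m$ and spectral projector $\Pi$. By Step 2, it continues to eigenvalues $\lambda_t,\lambda_t'$ of multiplicity $m$, with projectors $\Pi_t,\Pi_t'\to\Pi$. Each is a simple root of the $(m-1)$-th derivative of its characteristic polynomial. Simple roots depend smoothly on coefficients, so $\lambda_t'-\lambda_t=O(t^k)$. Now divide the identity

$$\Pi_t'(A_t'-A_t)\Pi_t=(\lambda_t'-\lambda_t)\,\Pi_t'\Pi_t$$

by $t^{k-2}$ and let $t\to0$. By (8), $\Pi\,\nabla^2(R^\Omega-R)(Z)\,\Pi=0$. Averaging over $\Omega$ gives

$$\Pi\,\nabla^2R(Z)\,\Pi=0\qquad\text{for all }Z. \tag{9}$$

Choose an orthonormal eigenbasis $u_1,\dots,u_p$ of the splitting matrix of $g$ at $Y$, and let $z^1,\dots,z^p\in V$ be the rows of $Z$ in this basis. Each space $u_a\otimes V$ lies in one eigenspace of $A_0$. By (9), $R$ is affine in each row. Hence $k\le p$ and

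$$R=\sum_{T\subset\{1,\dots,p\},\ |T|=k}R_T,$$

where $R_T$ is an $S_r$-invariant multilinear form in the rows $(z^a)_{a\in T}$.

**Step 5. The multilinear term vanishes.**

Since $p\ge k\ge3$, we have $r\ge6$, and Step 3 applies. Put

$$\zeta=(1,1,-2,0,\dots,0),\qquad V'=\{y\in V:y_1=\dots=y_5\}.$$

If all rows of $Z$ lie in $V'$, then $(Y,tZ)\in\Sigma_5$ for every $t$. By Step 3, the third derivative of $g$ along $a\otimes\zeta$ vanishes there, for every $a\in\mathbb R^p$. Taking the coefficient of $t^{k-3}$ gives the same statement for $g_k(Y;\cdot)$ at $Z$. It also holds for the $\mathrm O(V)$-average of $g_k$, because reflection in $\zeta$ fixes $Z$ and reverses $a\otimes\zeta$. So it holds for $R$.

Expand this third derivative of $R$, and separate terms by their degrees in the entries of $a$ and in each row. For every $T$ we obtain:

$$R_T=0\ \text{ whenever three of its arguments equal }\zeta\text{ and the others lie in }V'. \tag{10}$$

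An $S_r$-invariant multilinear form on $\mathbb R^r$ has coefficients that depend only on which indices are equal. It is therefore a linear combination of the forms

$$\delta_\pi=\prod_{B\in\pi}\ \sum_{i=1}^r\ \prod_{a\in B}z^a_i,$$

indexed by the partitions $\pi$ of $T$. Extend $R_T$ to $\mathbb R^r$ by orthogonal projection onto $V$, and restrict back to $V$. This gives $R_T=\sum_\pi c_\pi\delta_\pi$, where we omit partitions with a singleton block because they vanish on $V$.

Suppose some $\pi$ with $c_\pi\ne0$ has a block $B_0$ of size at least three. Among such partitions, choose one with the largest number of blocks. Assign the arguments as follows.

- Put $\zeta$ in three slots of $B_0$.
- Put $(1,1,1,1,1,-5,0,\dots,0)$ in the remaining slots of $B_0$.
- For each other block $B$, put $(1,\dots,1,1-|B|)$ in all its slots, supported on $|B|$ coordinates not used elsewhere and not among the first six.

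This requires $6+k-|B_0|\le p+3=r$ coordinates. Every vector other than $\zeta$ lies in $V'$.

Suppose $\delta_{\pi'}$ is nonzero on these arguments. Different blocks of $\pi$ carry disjoint supports, so $\pi'$ refines $\pi$. A block containing exactly one copy of $\zeta$ contributes $\sum_i\zeta_i=0$, so all three copies lie in one block of $\pi'$. If also $c_{\pi'}\ne0$, the choice of $\pi$ gives $\pi'=\pi$. Thus $R_T$ takes the value

$$-6\,c_\pi\prod_{B\ne B_0}\Big(|B|-1+(1-|B|)^{|B|}\Big).$$

Each factor is nonzero because $|B|\ge2$, which contradicts (10).

Hence only partitions into pairs occur. Each $R_T$ is then a combination of products of inner products, so $R$ is $\mathrm O(V)$-invariant. Since its average is zero, $R=0$. This contradiction proves the claim of Step 4.

**Step 6. Conclusion.**

By the claim and analyticity, each $\mathcal L_b$ is invariant under $\mathrm O(V_r)\supset\mathrm O(V_3)$. Its invariance group inside $\mathrm O(V_d)$ is closed and contains $S_d$. Conjugating by permutations, we see that the Lie algebra of this group contains $(e_i-e_d)\wedge(e_j-e_d)$ for all $i<j<d$. These elements span $\mathfrak{so}(V_d)$. A transposition is a reflection, so the group is all of $\mathrm O(V_d)$. This is (3). ∎

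### A.3 Proof of Propositions 1 and 2

Suppose $f_x$ is not constant. On a box where $f_x\ne y_x$, we have $f_x=y_x\pm\sqrt{2\mathcal L_x}$ and

$$\Theta+s\nabla f_x=\Theta+\frac{s}{f_x-y_x}\nabla\mathcal L_x .$$

By (H1) and Lemma 4(b), $f_x$ is a stable element of $[\mathcal O]$. Its Hessian is block diagonal, with blocks $\nabla^2\sigma_x(w_i)$. Along a curve on which the full spectrum is constant, the eigenvalues of each block are continuous and take finitely many values. So they are constant too.

For Proposition 1, suppose $\nabla^3\sigma_x\not\equiv0$. The identity

$$\tfrac12\Delta\|\nabla^2\sigma_x\|^2=\|\nabla^3\sigma_x\|^2+\langle\nabla^2\sigma_x,\nabla^2\Delta\sigma_x\rangle$$

shows that $\Delta\sigma_x$ and $\|\nabla^2\sigma_x\|^2$ cannot both be constant. Choose a segment in $\mathbb R^p$ on which one of them is strictly monotone, and let each neuron range over it. The resulting $d$-dimensional disc contains no nonconstant curve of constant spectrum. Lemma 4(c) gives $K\ge d$.

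For Proposition 2, choose training inputs that form a basis. Choose a ball in $\mathbb R^{pd}$ on which $\phi'(u_i^\top x)\phi''(u_i^\top x)\ne0$ for all $i$ and all chosen $x$. The first two elementary symmetric functions of the eigenvalues of block $i$ are

$$|x|^2\,v_i\,\phi''(u_i^\top x)\qquad\text{and}\qquad-|x|^2\,\phi'(u_i^\top x)^2 .$$

If both are constant along a curve in the ball, then so are $u_i^\top x$ and $v_i$. When this holds for all chosen $x$, the curve is constant. Lemma 4(c) gives $K\ge pd$, and $\Psi=W$ gives equality. ∎

### A.4 Proof of Proposition 3

For $\beta>0$, the claim is the contrapositive of Step 3 in A.2.

For $\beta=0$, apply Lemma 5 with $n=\lfloor(r-3)/2\rfloor$. Choose $e\in\mathbb R^p$ with $\psi(te)\not\equiv0$, and set $z_a=t_ae$. At $t_1=\dots=t_n=t$, the Jacobian of the $n$ analytic functions in (7) with respect to $(t_1,\dots,t_n)$ is

$$\frac{\mathrm d}{\mathrm dt}\psi(te)\,I+O(t^2).$$

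The scalar factor is a nonzero polynomial of degree at most one, so the Jacobian is invertible for small $t>0$. These $n$ functions are therefore jointly injective on a small $n$-dimensional disc.

They are constant along any curve of constant Hessian spectrum, since the eigenvalues of each splitting matrix are continuous and belong to that spectrum. Lemma 4(b) and (c) give $K\ge n$. ∎

### A.5 Proof of Theorems 2 and 3

Lemmas 1 and 2, with (H2), give $K=\operatorname{rk}\mathcal O\le\operatorname{rk}\mathcal K$. For $\beta>0$, Lemma 3 gives the reverse inequality. This proves Theorem 2.

By Lemma 4(a) and (b), the traces $\mathrm{Tr}(\nabla^2\mathcal L_b)^j$ lie in $[\mathcal O]$. Near every regular point they are functions of the observables $\Phi$, and they determine the spectrum. This proves Theorem 3. ∎

### A.6 Proof of Corollary 1

As in Lemma 1, there are $K$ observables and a value of $\theta$ such that these observables fill an open subset of $\mathbb R^K$ as $W$ varies in the given set. That subset lies in the image of a $C^1$ map of $n$ variables. Such an image has measure zero if $n<K$. ∎

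### A.7 Proof of Theorem 4

Choose $\Phi=(\Phi_1,\dots,\Phi_m)$ from $\mathcal K$ as in the definition of its hull. By Theorem 2, $m\ge K$. Let $\Theta_0$ be a regular point, and use the notation of Lemma 3.

Let $\mathsf w$ be a word whose drift parameters are positive. Its inverse is also a word. Let $\mathcal V$ be the span of the velocities at $c=0$ of all the curves

$$c\mapsto\mathsf w^{-1}\circ\mathrm{Kick}_{b,c}\circ\mathsf w\,(\Theta_0,0).$$

Differentiating in the flow times of $\mathsf w$ shows that $\mathcal V$ contains the value at $(\Theta_0,0)$ of every bracket $[E_1,[\dots,[E_j,X_{\mathcal L_b}]]]$, where each $E_i$ is $\mathcal D$ or a kick field. These brackets span the ideal generated by the kick fields in the Lie algebra generated by them and $\mathcal D$. By (5), this ideal contains $X_h$ and $[X_h,\mathcal D]$ for all $h\in\mathcal K$. By (4), the $\Theta$-components of $\mathcal V$ include every $\nabla\Phi_a(\Theta_0)$. Hence $D\Phi$ maps $\mathcal V$ onto $\mathbb R^m$.

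Compose $m$ conjugated kicks whose velocities have independent images, and write the result as an alternating word. For this word, $\Phi$ of the endpoint has a nonzero $m\times m$ Jacobian minor with respect to the kick strengths. The minor is analytic in all parameters of the word. It is therefore nonzero for some real kick strengths and some drift parameters in $\{\beta,\beta^2,\dots\}$.

Such a word is a run of (2), of some length $T$, with real learning rates. By analyticity again, the minor is nonzero for some learning rates in $(0,\eta_{\max})^T$. So $\Phi(\Theta_T)$ is injective on an $m$-dimensional disc of schedules. By Lemma 3, any function that determines the later losses is injective on this disc. Invariance of domain gives $n\ge m\ge K$. ∎

### A.8 Proof of Theorem 5

For a finitely supported probability measure $\rho$ on $\mathbb R^p$, define

$$U_{b,\rho,\theta}(w)=\nabla_1\ell_b\Big(\int\sigma(w',\theta)\,\mathrm d\rho(w'),\ \theta\Big)\cdot\sigma(w,\theta),$$

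where $\nabla_1$ is the gradient in the first argument.

Suppose first that every $U_{b,\rho,\theta}$ is a polynomial of degree at most two. Let $\rho_0,\rho_1$ be empirical measures with the same first two moments, and let $\rho_t=(1-t)\rho_0+t\rho_1$. The derivative of the loss along $\rho_t$ is $\int U_{b,\rho_t,\theta}\,\mathrm d(\rho_1-\rho_0)=0$. So case 1 holds. By the converse part of Theorem 1, case 1 excludes case 2.

Otherwise $\nabla^3U_{b,\rho,\theta}(w)\ne0$ for some $b,\rho,\theta,w$. By continuity, we may assume that $\rho$ has an atom at $w$. For large $d$, approximate $\rho$ by an empirical measure with the same support. A fraction of the neurons bounded away from zero then sits at $w$. Their cubic coefficient is $d^{-1}\nabla^3U(w)$, computed at the empirical measure, and it is nonzero.

The substitution $W\mapsto W/\sqrt d$ turns the mean-field update into (2). Proposition 3 therefore gives $K\ge cd$ for some $c>0$ and all large $d$.

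Given $n$, fix a width $d_0$ at which $K\ge n+1$. By Lemma 1, there are observables $h=(h_1,\dots,h_{n+1})$, a value of $\theta$, a number $\epsilon>0$, and a continuous family $W(\omega)$ indexed by the unit sphere $S^n$, such that

$$h(W(\omega),\theta)=\text{const}+\epsilon\,\omega .$$

At antipodal points, some component of $h$ differs by at least $2\epsilon/\sqrt{n+1}$.

For large $d$, form $W_d(\omega)$ by repeating the $i$-th neuron $d_i$ times, where $\sum_id_i=d$ and $d_i/d\to1/d_0$. Copies of a neuron move together, and each of the finitely many observables depends continuously on $\omega$ and the fractions $d_i/d$. So for all large $d$, the antipodal differences are at least $\delta=\epsilon/\sqrt{n+1}$, uniformly in $\omega$.

For any continuous $\Psi:\mathbb R^N\to\mathbb R^n$, the Borsuk–Ulam theorem gives an $\omega$ with $\Psi(W_d(\omega),\theta)=\Psi(W_d(-\omega),\theta)$. These two initializations prove case 2. ∎
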